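\documentclass{llncs}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\At}{\mbox{{\it At}}}
\newcommand{\n}{\mbox{{\bf not}}}
\newcommand{\swp}{\mbox{{\it sweep}}}
\newcommand{\srch}{\mbox{{\it search}}}
\newcommand{\lar}{\leftarrow}

\title{Computing stable models: better worst-case estimates
by randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We improve the worst-case estimates of Lonc and Truszczy\'nski for listing
the stable models of a normal propositional logic program with $n$ atoms
and of size $m$. If every clause has at most $t$ literals, where $t\geq 4$
is fixed, there are at most $(2-\frac{7}{6t})^n$ stable models, and a
randomized algorithm finds them all, with high probability, in time
$O(m(2-\frac{7}{6t})^n)$. For all sufficiently large $t$ the base can be
lowered to $2-1.387/t$. Both bases are smaller than the base $2-1/t$ given
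by monotone local search. We also extend the optimal bound $3^{n/3}$ from
programs with two literals per clause to all programs with at most one
negated atom per clause, however long their positive bodies are. For these
programs we give a zero-error algorithm with expected running time
$O(m3^{n/3})$.
\end{abstract}

\section{Introduction}
\label{intro}

In answer-set programming, the solutions of a problem are represented by
the stable models \cite{gl88} of a logic program. We consider two related
questions: how many stable models a propositional program can have, and
how fast they can be listed in the worst case. Throughout, $n$ is the
number of atoms of the program and $m$ is its size. Testing every set of
atoms takes time $O(m2^n)$.

Lonc and Truszczy\'nski \cite{lt02} obtained the first better estimates.
They studied {\em $t$-programs}, in which each clause has at most $t$
literals, the head included. Their algorithm for $t$-programs takes time
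$O(m\alpha_t^n)$, where $\alpha_t$ is the largest root of
$x^t=x^{t-1}+\cdots+x+1$. The difference $2-\alpha_t$ is exponentially
small in $t$. For 2-programs they reached the time $O(m3^{n/3})$, in which
the base is optimal. For 3-programs they obtained the base $1.70711$, and
later $1.6701$ \cite{lt06}.

For $t\geq 4$, the best earlier estimate we know of follows from the
{\em monotone local search} of Fomin, Gaspers, Lokshtanov and Saurabh
\cite{fgls19}. Their method applies whenever the solutions that extend a
given set by $j$ elements can be listed in time $t^j$, up to a polynomial
factor. It then lists all solutions in time $(2-1/t)^n$, up to a
polynomial factor if randomized and a subexponential one if deterministic.
Stable models of $t$-programs meet this requirement, since one can branch
$j$ times on a violated clause.

We go below the base $2-1/t$ for every $t\geq 4$. We prove that a
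$t$-program has at most $(2-\frac{7}{6t})^n$ stable models. We also give a
randomized algorithm that runs in time $O(m(2-\frac{7}{6t})^n)$ and finds
all of them with probability at least $1-2^{-n}$. For all sufficiently
large $t$, we replace the base by $2-1.387/t$. In particular, such
$t$-programs have fewer than $2^{n-n/t}$ stable models. The table compares
the bases for small $t$.

\begin{center}
\begin{tabular}{c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\hline
$t$ & $\alpha_t$ \cite{lt02} & $2-1/t$ \cite{fgls19} & this paper &
lower bound \cite{lt02}\\
\hline
4 & 1.928 & 1.750 & 1.701 & 1.661\\
5 & 1.966 & 1.800 & 1.759 & 1.711\\
6 & 1.984 & 1.834 & 1.798 & 1.746\\
\hline
\end{tabular}
\end{center}

We strengthen the result on 2-programs in another way, by removing the
bound on the length of clauses. It is enough that each clause with a head
has at most one {\em negated} atom. We show that such a program has at
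most $3^{n/3}$ stable models, and that a zero-error algorithm lists them in
expected time $O(m3^{n/3})$. This base is optimal. Monotone local search
gives the base $3/2$ for this class; see also \cite[Lemma 4.1]{gkprst26}.

Several of our tools come from earlier work. Guessing a random part of the
solution is the idea behind \cite{fgls19}. Processing variables in a
random order, so that some of them become forced, is due to Paturi,
Pudl\'ak and Zane \cite{ppz99}. Trees of forcing clauses were analyzed
with a correlation inequality by Paturi, Pudl\'ak, Saks and Zane
\cite{ppsz05}, and Scheder \cite{sch21} analyzed their algorithm by a
change of measure. Random ordering of branches was used by Gurumukhani,
Paturi, Pudl\'ak, Saks and Talebanfard \cite{gppst24} to list
minimum-weight models of 3-CNF theories. Our main observation concerns
what remains when all but about a $1/(t-1)$ fraction of a stable model has
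been guessed. The derivation of each remaining atom then rests, on
average, on only about $t-1$ false atoms, no matter how deep it is. Thus a
single pass through the atoms can take the place of branching.

Recent preprints give subexponential algorithms for satisfiability of
formulas of bounded width (see \cite{eth26} and the references there). We
do not use them. They do not bound the number of stable models, and
listing takes at least that many steps.

\section{Preliminaries}
\label{prel}

We follow the notation of \cite{lt02}. Programs are finite, propositional
and normal, that is, without disjunction. The set of atoms of a program
$P$ is $\At(P)$, and $1\leq n\leq m$. A {\em definite} clause $c$ has a
head $h(c)$, a set $b^+(c)$ of positive body atoms and a set $b^-(c)$ of
negated body atoms. A clause without a head is a {\em constraint}. A set
of atoms $X$ {\em violates} a definite clause $c$ if $b^+(c)\subseteq X$,
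$b^-(c)\cap X=\emptyset$ and $h(c)\notin X$.

A set $M$ is a {\em stable model} of $P$ if it satisfies the constraints
and is the least set closed under the rules $h(c)\lar b^+(c)$, where $c$
ranges over the definite clauses with $b^-(c)\cap M=\emptyset$. This can be
tested in time $O(m)$ \cite{dg84}. We need the following standard facts.

\begin{proposition}
\label{basic}
Let $M$ be a stable model of $P$.
\begin{enumerate}
\item $M$ violates no definite clause, and each proper subset of $M$
violates one.
\item There are a linear order $\prec$ on $M$ and clauses $c_x$, for
$x\in M$, such that $h(c_x)=x$, $b^-(c_x)\cap M=\emptyset$ and
$b^+(c_x)\subseteq\{y\in M\colon y\prec x\}$.
\end{enumerate}
\end{proposition}
Proof: The set $M$ is closed under the rules above and no proper subset is.
This gives (1). For (2), generate $M$ by applying these rules one at a
time, and record the clause that produces each atom. \hfill$\Box$

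\medskip
We also use the inequality of Harris \cite{har60}: if $E_1,\ldots,E_j$ are
decreasing events determined by finitely many independent $0/1$ random
variables, then $\Pr(\bigcap_i E_i)\geq\prod_i\Pr(E_i)$. Logarithms are
natural, and $H(p)=-p\log p-(1-p)\log(1-p)$.

We say that a randomized algorithm {\em computes the stable models} of $P$
if it outputs only stable models and, with probability at least
$1-2^{-n}$, outputs all of them.

\section{A high-level view of the computation}
\label{top}

The basic procedure receives an ordering $\pi=(v_1,\ldots,v_n)$ of
$\At(P)$ and an index $j$, $0\leq j\leq n$. It assumes that the atoms of
$D=\{v_{j+1},\ldots,v_n\}$ are true. It then scans the other atoms, and
declares each one false unless it has already been derived.

\begin{tabbing}
\qquad\=\quad\=\quad\=\quad\=\kill
$\swp(P,\pi,j)$\\
(1)\>$T:=\{v_{j+1},\ldots,v_n\}$; $F:=\emptyset$;\\
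(2)\>{\bf for} $i=1$ {\bf to} $j$ {\bf do}\\
(3)\>\>{\bf while} a definite clause $c$ has $b^+(c)\subseteq T$,
$b^-(c)\subseteq F$, $h(c)\notin T$ {\bf do}\\
(4)\>\>\>$T:=T\cup\{h(c)\}$;\\
(5)\>\>{\bf if} $v_i\notin T$ {\bf then} $F:=F\cup\{v_i\}$;\\
(6)\>{\bf if} $T$ is a stable model of $P$ {\bf then} output $T$.
\end{tabbing}

The sets $T$ and $F$ only grow. With a counter of unmet body literals for
each clause, as in the procedure {\it stable\_aux} of \cite{lt02}, a call
takes time $O(m)$.

Fix a stable model $M$ and clauses $c_x$ as in Proposition \ref{basic}.
Put $Z=\At(P)\setminus M$ and $k=|M|$. A {\em chain from $x_0$ to $z$} is a
sequence $(x_0,\ldots,x_l,z)$, $l\geq 0$, such that $x_0\in M$,
$x_{i+1}\in b^+(c_{x_i})$ for $i<l$, and $z\in b^-(c_{x_l})$. The $x_i$ are
distinct atoms of $M$, and $z\in Z$.

\begin{proposition}
\label{correct}
Suppose that $D\subseteq M$, and that $z$ precedes $x_0$ in $\pi$ for every
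chain $(x_0,\ldots,x_l,z)$ that avoids $D$. Then $\swp(P,\pi,j)$ outputs
$M$.
\end{proposition}
Proof: We show that $T\subseteq M$ and $F\subseteq Z$ at all times. Line
(4) preserves this, since $M$ violates no clause. Consequently, each atom
of $Z$ enters $F$ when it is scanned.

Now let $v_i\in M$. Let $U$ be the least set that contains $v_i$ and
includes $b^+(c_x)\setminus D$ for every $x\in U$. If $x\in U$ and
$z\in b^-(c_x)$, then some chain from $v_i$ to $z$ avoids $D$, so $z$ is
already in $F$. By induction along $\prec$, we have $U\subseteq T$ when the
{\bf while} loop ends. Hence $v_i\in T$, and line (5) also preserves the
inclusions. At the end, $T=M$. \hfill$\Box$

\medskip
Let $\rho(M)$ be the probability that, for a uniformly random $\pi$, the
call $\swp(P,\pi,j)$ outputs $M$ for at least one $j$.

\begin{proposition}
\label{reduce}
Let $1\leq\beta<\beta'$. Suppose that $\rho(M)\geq\beta^{-n}$ for every
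stable model $M$ of every $t$-program. Then each $t$-program has at most
$\beta^n$ stable models, and a randomized algorithm computes them in time
$O(m(\beta')^n)$.
\end{proposition}
Proof: Draw $\lceil 2n\beta^n\rceil$ independent orderings and try all
indices $j$ for each. The probability of missing some stable model is at
most $2^ne^{-2n}\leq 2^{-n}$. Repeated outputs can be suppressed with a
trie. Polynomial factors in $n$ are absorbed because $\beta<\beta'$.

One ordering yields at most $n+1$ models, so $P$ has $s\leq(n+1)\beta^n$
stable models. The same bound for $d$ disjoint copies of $P$ reads
$s^d\leq(dn+1)\beta^{dn}$. Letting $d\to\infty$ gives $s\leq\beta^n$.
\hfill$\Box$

\medskip
It remains to estimate $\rho(M)$. If $M=\emptyset$ then $\rho(M)=1$, so we
assume that $k\geq 1$. We use an auxiliary experiment, which plays no part
in the algorithm. Choose numbers $p_x\in(0,1)$, $x\in M$, and let
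$S=\sum_x p_x$. Independently for each $x\in M$, call $x$ {\em free} with
probability $p_x$, and in that case give it a uniformly random
{\em position} $\theta_x\in(0,1)$. For $z\in Z$, let $\theta_z$ be the least
value of $\theta_{x_0}$ over the chains $(x_0,\ldots,x_l,z)$ in which all
$x_i$ are free. If there is no such chain, let $\theta_z=1$. Define
\[
N(\theta)=\sum_{z\in Z}\Pr(\theta_z<\theta),\qquad 0<\theta<1.
\]

\begin{lemma}
\label{measure}
Let $0<a<1$, and let $\varphi$ be a function on $(0,1]$ such that
$\theta\varphi(\theta)$ extends to a positive continuous function on
$[0,1]$. Then
\begin{align}
\log\rho(M)\geq{}&\sum_{x\in M}H(p_x)+(k-S)\log(1-a)+(n-k+S)\log a
\nonumber\\
&+\int_0^1\Bigl(S\log\varphi(\theta)-
\bigl(S\theta+N(\theta)\bigr)\varphi(\theta)\Bigr)\,d\theta.
\label{main}
\end{align}
\end{lemma}
Proof: Give the atoms independent uniform labels in $(0,1)$, and let $\pi$
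list them by increasing label. Let $D$ consist of the atoms with labels
above $a$. The function
\[
\tau(\theta)=a\exp\Bigl(-\int_\theta^1\varphi(s)\,ds\Bigr)
\]
is an increasing bijection from $(0,1]$ to $(0,a]$, and
$\tau'=\tau\varphi$. Call $x\in M$ free if $x\notin D$, and then write its
label as $\tau(\theta_x)$. In this way the labels on $M$ determine all
$\theta_z$. The hypothesis of Proposition \ref{correct} holds if every
$z\in Z$ has a label below $\tau(\theta_z)$. Therefore
\[
\rho(M)\geq \mathrm{E}\prod_{z\in Z}\tau(\theta_z).
\]

Let $Q$ be the distribution of the labels on $M$ in which free atoms and
positions are chosen as in the auxiliary experiment, and the other atoms
get uniform labels in $(a,1)$. Under $Q$ the labels are independent. The
density of the label of $x$ is $p_x/\tau'(\theta)$ at $\tau(\theta)$, and
$(1-p_x)/(1-a)$ on $(a,1)$. Let $f_x$ be this density evaluated at the label
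of $x$. Changing the measure and using Jensen's inequality, we get
\[
\log\rho(M)\geq
\log \mathrm{E}_Q\frac{\prod_z\tau(\theta_z)}{\prod_x f_x}
\geq\sum_{z\in Z}\mathrm{E}_Q\log\tau(\theta_z)
-\sum_{x\in M}\mathrm{E}_Q\log f_x.
\]
Exchanging the order of integration gives
$\int_0^1\log\tau=\log a-\int_0^1\theta\varphi$, and
\begin{align*}
\sum_{z\in Z}\mathrm{E}_Q\log\tau(\theta_z)
&=(n-k)\log a-\int_0^1N\varphi,\\
-\mathrm{E}_Q\log f_x
&=H(p_x)+(1-p_x)\log(1-a)+p_x\log a
+p_x\int_0^1(\log\varphi-\theta\varphi).
\end{align*}
The integrals are finite, since $N(\theta)\leq nS\theta$. Adding these
expressions proves (\ref{main}). \hfill$\Box$

\section{$t$-programs}
\label{tp}

This section is devoted to the following theorem.

\begin{theorem}
\label{thm-t}
Let $t\geq 4$ be an integer and let $\beta_t=2-\frac{7}{6t}$. Every
$t$-program has at most $\beta_t^n$ stable models, and a randomized
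algorithm computes them in time $O(m\beta_t^n)$. For $t=4,5,6$ the same
holds with the bases $1.701$, $1.759$ and $1.798$, respectively.
\end{theorem}

Let $P$ be a $t$-program and let $r=t-1$. For $x\in M$ write
$q_x=|b^+(c_x)|$, so that $|b^-(c_x)|\leq r-q_x$. Given a parameter $L$
with $1\leq L<r$, we set
\begin{equation}
\label{px}
p_x=\frac{L}{r+(L-1)q_x},\qquad g=\frac1k\sum_{x\in M}p_xq_x.
\end{equation}
Then $1/r\leq p_x\leq L/r$ and $0\leq g\leq 1$. We will take $L=1$ in this
section and $L=3/2$ in the next.

\begin{lemma}
\label{chains}
Let $0<\theta<1$, $u=\theta L/r$ and $\sigma=(1-\theta)/(1-u)$. One can
assign to each chain $C$ a number $\mu_C\in[0,u]$ so that
\begin{align}
\Pr(\theta_z\geq\theta)&\geq\prod_{C\text{ ending in }z}(1-\mu_C)
\qquad\text{for all }z\in Z,\label{harris}\\
\sum_C\mu_C&\leq\theta Lk\bigl(1-(1-\sigma)g\bigr).\label{total}
\end{align}
\end{lemma}
Proof: Call $x$ {\em early} if it is free and $\theta_x<\theta$. For $x\in M$,
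take mutually independent $0/1$ variables $\xi_x$ and $\eta_x$ with
\[
\Pr(\xi_x=1)=\theta p_x,\qquad
\Pr(\eta_x=1)=\zeta_x:=\frac{(1-\theta)p_x}{1-\theta p_x}\leq\sigma p_x.
\]
Declare $x$ early when $\xi_x=1$, and free when $\xi_x=1$ or $\eta_x=1$.
This gives the early and the free atoms their correct joint distribution.

We have $\theta_z<\theta$ exactly when some chain $C=(x_0,\ldots,x_l,z)$
satisfies $\xi_{x_0}=\eta_{x_1}=\cdots=\eta_{x_l}=1$. Indeed, such a chain
starts at an early atom and all its $x_i$ are free. Conversely, a chain with
these two properties can be shortened to start at its last early atom.
The condition on $C$ is an increasing event, of probability
\[
\mu_C=\theta p_{x_0}\zeta_{x_1}\cdots\zeta_{x_l}\leq u.
\]
So (\ref{harris}) follows from the inequality of Harris.

Let $W_x$ be the sum of the products $\zeta_{x_1}\cdots\zeta_{x_l}$ over all
chains from $x$. Then
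\[
W_x=|b^-(c_x)|+\sum_{y\in b^+(c_x)}\zeta_yW_y.
\]
We claim that $W_x\leq r-q_x+\sigma Lq_x$, and argue by induction along
$\prec$. Since $\sigma\leq 1$, the claim for $y$ gives $W_y\leq L/p_y$, and
hence $\zeta_yW_y\leq\sigma L$. The recurrence now gives the claim for $x$.
Finally,
\[
\sum_C\mu_C=\theta\sum_{x\in M}p_xW_x
\leq\theta\sum_{x\in M}\bigl(L-(1-\sigma)Lp_xq_x\bigr),
\]
which is (\ref{total}). \hfill$\Box$

\begin{lemma}
\label{base}
Let $y(\theta)=(1-\theta/r)^r$, and let $A$ and $B$ be numbers such that
\begin{align*}
A&\geq\frac1t\int_0^1\Bigl(\frac1\theta+\frac12\Bigr)
\bigl(1-(1+\theta)y(\theta)\bigr)\,d\theta,\\
B&\leq 3\log\frac32-\log\frac tr-
\frac1t\int_0^1\Bigl(1+\frac\theta2\Bigr)\bigl(1+ry(\theta)\bigr)\,d\theta.
\end{align*}
Then $\rho(M)\geq\beta^{-n}$, where
\begin{equation}
\label{beta}
\beta=e^A+\Bigl(1-\frac1r\Bigr)\exp\Bigl(-\frac{A+B}{r-1}\Bigr).
\end{equation}
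\end{lemma}
Proof: Take $L=1$. Then $p_x=1/r$, $S=k/r$ and $u=\theta/r$. Let $\mu_z$ be
the sum of $\mu_C$ over the chains ending in $z$. Write $\mu_z/u=d+f$, where
$d$ is an integer and $0\leq f<1$.

Moving two of the numbers $\mu_C$ apart within $[0,u]$, with their sum
fixed, does not increase the product in (\ref{harris}). So this product is
at least $(1-u)^d(1-fu)$. This is the value at $\mu_z/u$ of the piecewise
linear interpolation of the convex sequence $(1-u)^i$, $i=0,1,\ldots$\,.
The interpolation lies above the line through its points at $i=r$ and
$i=r+1$. Thus
\[
\Pr(\theta_z\geq\theta)\geq y(\theta)(1+\theta-\mu_z).
\]
By (\ref{total}), $\sum_z\mu_z\leq\theta k$, and so
\[
N(\theta)\leq(n-k)\bigl(1-(1+\theta)y(\theta)\bigr)+k\theta y(\theta).
\]
Use this bound in (\ref{main}) with
$\varphi(\theta)=(1+\theta/2)/(t\theta)$. Since
$\int_0^1\log\varphi=3\log\frac32-\log t$, we obtain
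\[
\log\rho(M)\geq(n-k)(\log a-A)+
k\Bigl(\Bigl(1-\frac1r\Bigr)\log\frac{1-a}{1-1/r}+\frac{\log a+B}{r}\Bigr).
\]
For $a=e^A/\beta$, the coefficients of $n-k$ and of $k$ both equal
$-\log\beta$. \hfill$\Box$

\medskip
\noindent
Proof of Theorem \ref{thm-t}: By Proposition \ref{reduce}, it suffices to
make (\ref{beta}) strictly smaller than the claimed base. The integrands in
Lemma \ref{base} are polynomials. Integrating them for $t=4,5,6$ shows that
the following choices are admissible, which settles these cases.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
$t$ & $A$ & $B$ & $\beta$ is less than\\
\hline
4 & 0.08041 & 0.07385 & 1.70095\\
5 & 0.05857 & 0.15569 & 1.75865\\
6 & 0.04608 & 0.20835 & 1.79790\\
\hline
\end{tabular}
\end{center}

Now let $r\geq 6$. The series for $\log y(\theta)$ gives
\[
e^{-\theta}\Bigl(1-\frac{\theta^2}{2(r-1)}\Bigr)\leq y(\theta)\leq
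e^{-\theta}.
\]
We also have
\begin{align*}
\int_0^1\Bigl(\frac1\theta+\frac12\Bigr)
\bigl(1-(1+\theta)e^{-\theta}\bigr)\,d\theta
&=\sum_{i\geq1}\frac{(-1)^{i-1}}{i\cdot i!}+\frac{5}{2e}-\frac32<0.217,\\
\int_0^1\theta(1+\theta)\Bigl(1+\frac\theta2\Bigr)e^{-\theta}\,d\theta
&=7-\frac{35}{2e}<0.564,\\
\int_0^1\Bigl(1+\frac\theta2\Bigr)e^{-\theta}\,d\theta
&=\frac32-\frac2e=0.76424\ldots
\end{align*}
Hence we may take
\[
A=\frac1t\Bigl(0.217+\frac{0.282}{r-1}\Bigr),\qquad
B=0.452-\frac{0.486}{t}-\log\frac tr.
\]
Here $tA\leq0.2734$. Since $1/t\leq\log(t/r)\leq 1/r$, we also have
$0\leq A+B\leq0.452(r-1)/t$. In (\ref{beta}), use $e^A\leq1+A+0.6A^2$, and
$e^{-s}\leq1-s+s^2/2$ for $s\geq0$. This gives
\[
t(2-\beta)\geq\frac tr(1+B)-tA\Bigl(1-\frac1r\Bigr)-0.6\,tA^2
-\frac{t(A+B)^2}{2r(r-1)}.
\]
As $(1+s)\log(1+s)\leq s+s^2/2$ for $s\geq 0$, the first term is at least
$1.452-0.034/r-0.5/r^2$. The three subtracted terms are at most
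$0.217+0.065/r$, $0.045/r$ and $0.103/r$, respectively. Therefore
\[
t(2-\beta)\geq1.235-\frac{0.247}{r}-\frac{0.5}{r^2}>1.17>\frac76,
\]
as required. \hfill$\Box$

\medskip
For comparison, disjoint unions of the programs $P(2t-1,t-1)$ of
\cite{lt02} have $\binom{2t-1}{t}^{n/(2t-1)}$ stable models. They give the
last column of the table in Section \ref{intro}.

\section{$t$-programs for large $t$}
\label{large}

With $L=1$, every atom is free with the small probability that a purely
positive body requires. Atoms supported by clauses with few positive body
atoms can be free more often. Using this improves the analysis of the same
algorithm.

\begin{theorem}
\label{thm-large}
There is $t_0$ such that the following holds for every $t\geq t_0$. Every
$t$-program has at most $(2-1.387/t)^n$ stable models, and a randomized
algorithm computes them in time $O(m(2-1.387/t)^n)$.
\end{theorem}
Proof: Below, $o(1)$ denotes a quantity that tends to $0$ as
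$r=t-1\to\infty$, uniformly in $P$, $M$ and $\theta$. We will show that
\begin{equation}
\label{goal}
\log\rho(M)\geq-n\log2+(1.3875-o(1))\frac{n}{2r}.
\end{equation}
Then $\rho(M)\geq\beta^{-n}$ with $\beta=2-(1.3875-o(1))/t$, and Proposition
\ref{reduce} applies.

\smallskip
\noindent
{\bf Case 1.} $|k/n-1/2|>r^{-1/3}$. Proposition \ref{correct} applies with
$D=M$ whenever $M$ is a final segment of $\pi$. Hence
\[
\log\rho(M)\geq-\log\binom nk\geq-nH(k/n)\geq-n\log2+2nr^{-2/3},
\]
which implies (\ref{goal}).

\smallskip
\noindent
{\bf Case 2.} $|k/n-1/2|\leq r^{-1/3}$. Take $L=3/2$ in (\ref{px}). Since
$rp_x=L-(L-1)p_xq_x$, the mean of the numbers $rp_x$ is
\[
\lambda:=rS/k=(3-g)/2.
\]
Put $w(\theta)=L\theta(1-g\theta)$ and
$R(\theta)=(1-e^{-w(\theta)})/\theta$. Since $0\leq w\leq 3/2$, we have
$\frac34(1-\theta)\leq R(\theta)\leq L$.

In Lemma \ref{chains}, $1-\mu_C\geq\exp(-\mu_C/(1-u))$. By (\ref{harris}) and
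the concavity of $1-e^{-s}$,
\[
N(\theta)\leq(n-k)\Bigl(1-\exp\Bigl(-\frac{\sum_C\mu_C}{(1-u)(n-k)}\Bigr)
\Bigr).
\]
We have $u=o(1)$, $1-\sigma=\theta+o(1)$ and $k/(n-k)=1+o(1)$. So, by
(\ref{total}), the fraction inside the exponential is at most
$w(\theta)+o(1)\theta$. It follows that there is a positive
$\varepsilon=o(1)$, depending only on $r$, such that
\[
S\theta+N(\theta)\leq k\theta\,(R(\theta)+\varepsilon).
\]
Apply Lemma \ref{measure} with $a=1/2$ and
$\varphi(\theta)=S/(k\theta(R(\theta)+\varepsilon))$. The result is
\[
\log\rho(M)\geq-n\log2+\sum_{x\in M}H(p_x)
+S\Bigl(\log\frac\lambda r-\int_0^1\log(R+\varepsilon)\Bigr).
\]
The lower bound on $R$ shows that
$\int_0^1\log(R+\varepsilon)=\int_0^1\log R+o(1)$.

Next, $H(p)\geq-p\log p+p-p^2$. The numbers $rp_x$ lie in $[1,L]$, and their
mean is $g\cdot1+(1-g)L$. By convexity, the mean of $rp_x\log(rp_x)$ is at
most $(1-g)L\log L$. Thus
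\[
\sum_{x\in M}H(p_x)\geq S\log r+S-\frac kr\bigl((1-g)L\log L+o(1)\bigr).
\]
Together these estimates give $\log\rho(M)\geq-n\log2+(G-o(1))k/r$, where
\[
G=\lambda\Bigl(1+\log\lambda-\int_0^1\log R\Bigr)-(1-g)L\log L.
\]
Since $k=(1/2+o(1))n$, it remains to prove that $G\geq1.3875$ for all
$g\in[0,1]$.

The inequality $\sinh(s)/s\leq e^{s^2/6}$, with $s=w/2$, gives
\[
\log R\leq\log L+\log(1-g\theta)-\frac w2+\frac{w^2}{24}.
\]
Moreover, $\lambda/L=1-g/3$, and
\begin{align*}
\int_0^1\Bigl(\frac w2-\frac{w^2}{24}\Bigr)d\theta
&=\frac{11}{32}-\frac{13g}{64}-\frac{3g^2}{160},\\
\log\Bigl(1-\frac g3\Bigr)-\int_0^1\log(1-g\theta)\,d\theta
&=\sum_{i\geq1}\Bigl(\frac1{i(i+1)}-\frac1{i3^i}\Bigr)g^i.
\end{align*}
The last series has positive coefficients. Keeping its first four terms,
we get
\begin{align*}
G&\geq\frac{3-g}{2}\Bigl(\frac{43}{32}-\frac{7g}{192}+\frac{133g^2}{1440}
+\frac{23g^3}{324}+\frac{19g^4}{405}\Bigr)-\frac32(1-g)\log\frac32\\
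&\geq1.4074-0.1184g+0.1567g^2+0.06g^3.
\end{align*}
In the second line we dropped the terms of degrees 4 and 5, whose sum is
nonnegative on $[0,1]$. Finally, $g^3\geq g/3-2/27$ for $g\geq0$, so
\[
G\geq1.402955-0.0984g+0.1567g^2
\geq1.402955-\frac{0.0984^2}{4\cdot0.1567}>1.3875.
\]
This proves (\ref{goal}). \hfill$\Box$

\medskip
Since $2^{1-1/t}\geq2-(2\log2)/t$ and $2\log2<1.387$, we obtain the following
consequence.

\begin{corollary}
For $t\geq t_0$, every $t$-program has fewer than $2^{n-n/t}$ stable models.
\end{corollary}

\section{Programs with one negated atom per clause}
\label{one}

Call a program {\em singly negated} if $|b^-(c)|\leq1$ for each of its
definite clauses $c$. Positive bodies and constraints are unrestricted.
Every 2-program is singly negated. The class is much wider, however. Any
program can be brought into it by adding at most $n$ atoms: replace each
literal $\n(x)$ by a new atom $x'$, and add the clause $x'\lar\n(x)$.

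\begin{theorem}
\label{thm-one}
Every singly negated program has at most $3^{n/3}$ stable models. There is a
randomized algorithm that, for such a program, always outputs each stable
model exactly once and nothing else. It uses space $O(m)$ and expected time
$O(m3^{n/3})$.
\end{theorem}

The algorithm is a branching procedure in the style of \cite{lt02}, with the
order of the two branches chosen at random. It maintains a set $X$ of true
atoms and a set $Y$ of excluded atoms. Each atom outside $X$ also has a
{\em level} $0$, $1$ or $2$. The first call has $X=Y=\emptyset$ and all
levels $0$.

\begin{tabbing}
\qquad\=\quad\=\quad\=\kill
$\srch(X,Y)$\\
(1)\>{\bf if} $X$ violates no definite clause {\bf then}\\
(2)\>\>output $X$ if it is a stable model of $P$; {\bf return};\\
(3)\>take a definite clause $c$ violated by $X$;
$K:=\{h(c)\}\cup b^-(c)$;\\
(4)\>{\bf if} $K$ has a single element $x$ {\bf then}\\
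(5)\>\>{\bf if} $x\notin Y$ {\bf then} $\srch(X\cup\{x\},Y)$\\
(6)\>{\bf else} choose $x\in K$ at random, and let $y$ be the other
element;\\
(7)\>\>{\bf if} $x\notin Y$ {\bf then} $\srch(X\cup\{x\},Y)$;\\
(8)\>\>{\bf if} $y\notin Y$ {\bf then} $\srch(X\cup\{y\},Y\cup\{x\})$.
\end{tabbing}

In line (6), if exactly one atom of $K$ has level $0$, it is chosen as $x$
with probability $2/3$. Otherwise the choice is uniform. In each of the calls
(7) and (8), the atom of $K$ that is not added to $X$ is said to be {\em passed
over}. Its level in that call becomes $1$ if both atoms of $K$ had level $0$,
and $2$ otherwise. Other levels do not change.

Line (3) is implemented as follows. For each definite clause $c$ we store
the counter $|b^+(c)\setminus X|+|(\{h(c)\}\cup b^-(c))\cap X|$. The
clauses with counter $0$ are the violated ones. We keep them on a doubly
linked list and take the first. Adding an atom $x$ to $X$ costs $O(m_x)$,
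where $m_x$ is the number of occurrences of $x$ in $P$. On return, all
changes are undone in reverse order. So the space is $O(m)$. Moreover, the
clause chosen and the levels depend only on the sequence of atoms added so
far, and not on $Y$.

\medskip
\noindent
Proof of Theorem \ref{thm-one}: Consider a call, and a stable model $M$ with
$X\subseteq M$ and $M\cap Y=\emptyset$. If the test in line (1) succeeds,
then $X=M$ by Proposition \ref{basic}. Otherwise $M$ meets $K$, since $M$
does not violate $c$. Then $M$ satisfies the same two conditions in exactly
one of the recursive calls. Hence each stable model is output exactly once,
whatever the random choices are.

For the estimates, consider the tree obtained by ignoring $Y$. Its nodes are
the sequences of added atoms, and a node that reaches line (3) has one child
for each element of $K$. This tree is not random. We may suppose that the
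choices in line (6) are made in advance, independently at all its binary
nodes. The algorithm visits a node exactly when no atom added on the path to
it has been excluded earlier on that path.

Fix a path from the root. The choice at a binary node of the path can
exclude only the atom passed over there. So the exclusions of different
atoms along the path are independent events. We claim that an atom of level
$\ell$ has escaped exclusion with probability at most $\omega_\ell$, where
\[
\omega_0=1,\qquad\omega_1=1/2,\qquad\omega_2=1/3.
\]
This is clear for $\ell\leq1$. An atom that moves directly from level $0$ to
level $2$ escapes at that step with probability $1/3$. An atom that moves
from level $1$ to level $2$ escapes at that step with probability at most
$2/3$, and $\frac12\cdot\frac23=\frac13$. This proves the claim.

For a node $v$, let $\omega(v)$ be the product of the numbers $\omega_\ell$
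over the atoms added on the path to $v$, each taken with the level it had
when added. By the claim, $v$ is visited with probability at most
$\omega(v)$. Now put
\[
\psi_0=3^{1/3},\quad\psi_1=3^{2/3}/2,\quad\psi_2=1,\qquad
\Psi(v)=\omega(v)\prod_{x\notin X}\psi_{\ell(x)},
\]
where $X$ and the levels $\ell(x)$ are those of $v$. All $\psi_\ell$ are at
least $1$, so $\omega(v)\leq\Psi(v)$.

The sum of $\Psi$ over the children of a node $v$ is at most $\Psi(v)$. For a
node with one child, this follows from $\omega_\ell\leq\psi_\ell$. For a
binary node with an atom of level $0$, it follows from
\[
2\omega_0\psi_1=\psi_0^2,\qquad
\omega_0+\omega_1=\tfrac32=\psi_0\psi_1,\qquad
\omega_0+\omega_2=\tfrac43<\psi_0\psi_2.
\]
If both levels $\ell,\ell'$ are positive, it follows from
$\omega_\ell+\omega_{\ell'}\leq1\leq\psi_\ell\psi_{\ell'}$.

At the root, $\Psi=3^{n/3}$. Therefore, in any set of nodes none of which is
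an ancestor of another, the expected number of visited nodes is at most
$3^{n/3}$. Applied to the leaves, this bounds the number of stable models. It
also bounds the expected cost of line (2) by $O(m3^{n/3})$. Applied to the
nodes entered by adding a given atom $x$, it bounds the expected remaining
cost of those calls by $O(m_x3^{n/3})$. Summing over $x$ completes the
proof. \hfill$\Box$

\medskip
The bound is attained whenever $3$ divides $n$. The program that consists of
the six clauses $x\lar\n(y)$, for distinct $x,y$ among three atoms, has three
stable models, and one can take $n/3$ disjoint copies of it \cite{lt02}.
This is the example of Moon and Moser \cite{mm65} for maximal independent
sets, written as a program.

\section{Discussion and conclusions}

For every $t\geq4$, we lowered the base in the bound on the number of stable
models of $t$-programs, and in the time needed to list them, below $2-1/t$.
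The saving from $2$ is at least $7/(6t)$, and at least $1.387/t$ for large
$t$. We did not compute the threshold $t_0$, and we claim no improvement for
$t=3$. The upper bounds do not match the lower bounds quoted above, and we do
not determine the optimal base for any $t\geq4$.

For singly negated programs the base $3^{1/3}$ is exact. So the bound for
2-programs depends only on the number of negated atoms in a clause. It would
be interesting to know whether long positive bodies can raise the growth
rate once two negated atoms are allowed.

Finally, the algorithms of \cite{lt02} are deterministic, while ours are
randomized. This does not affect the bounds on the number of stable models.
We have not shown that the running times can be achieved deterministically.

\end{document}
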